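# Cauchy Noise Removal by Total Variation: A Sharp Complexity Threshold for Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Cauchy noise of scale $\gamma$ is often removed by minimizing the total variation (TV) plus a logarithmic data-fitting term with weight $\lambda/2$. This model is nonconvex, and the convergence theorems for it promise a stationary point. In this paper, we determine when such a point can be computed efficiently to high accuracy. We consider denoising with isotropic forward differences and Neumann boundary conditions, for fixed rational $\lambda$ and $\gamma$. If $\lambda>(4+2\sqrt2)\gamma$, a strict local minimizer can be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. If $\lambda<(4+2\sqrt2)\gamma$, finding an approximate stationary point within the range of the data, with $\epsilon$ given in binary, is CLS-complete, even for data bounded by $5\gamma$. For $\lambda<4\gamma$, we also show that the known region of convexity, where all residuals are at most $\gamma$, cannot be widened by any fixed factor without making the problem CLS-hard.

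## 1 Introduction

Heavy-tailed noise calls for a data-fitting term that discounts large residuals. For Cauchy noise, the maximum a posteriori estimator with a TV prior leads to the model

$$\min_{u\in\mathbb R^{n\times n}}\ \mathrm{TV}(u)+\frac\lambda2\sum_e\log\big(\gamma^2+(u_e-f_e)^2\big).\tag{1}$$

Here $f$ is the observed image, and $e=(i,j)$ is the pixel in column $i$ and row $j$. We use

$$\mathrm{TV}(u)=\sum_e|(\nabla u)_e|,\qquad(\nabla u)_{i,j}=(u_{i+1,j}-u_{i,j},\ u_{i,j+1}-u_{i,j}),$$

where $|\cdot|$ is the Euclidean norm and a difference that leaves the grid is zero, as in [3].

In [16], Sciacchitano, Dong and Zeng convexified the model by adding a quadratic term. In [13], Mei, Dong, Huang and Yin kept the nonconvex model and allowed a blur. Building on [18], they gave a convergence theorem for the alternating direction method of multipliers (ADMM), whose limit is a stationary point. They also observed that the objective is strictly convex where all residuals are smaller than $\gamma$, which gives uniqueness in that region. Themelis and Patrinos [17] obtained tight ranges for the penalty parameter of nonconvex ADMM. These results do not say whether a stationary point of (1) can be found in time polynomial in the number of correct digits.

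There are reasons to hope so. Without blur, the data term is separable, and the anisotropic and continuum analogues of (1) can be treated globally by graph cuts [11] or convex lifting [14]. However, the discrete isotropic TV lacks some structural properties of the anisotropic one [12].

Known lower bounds concern problems whose input specifies the interactions between the variables. Alexeev and Ward [2] proved that truncated quadratic regularization with a general matrix is NP-hard. Ahmadi and Hall [1] proved hardness of approximating critical points of cubic polynomials. Closest to our work, Fearnley, Goldberg, Hollender and Savani [8] proved that finding a Karush–Kuhn–Tucker (KKT) point of a box-constrained quadratic program is complete for the class CLS of continuous local search problems [5]; see [19] for a recent refinement. This class equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [7], and it is hard under several cryptographic assumptions (see [8]). In (1), by contrast, the grid, the loss and the weights are fixed, and only the image $f$ can be chosen.

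We prove that, for fixed rational $\lambda$ and $\gamma$, the complexity of (1) changes at

$$\lambda/\gamma=4+2\sqrt2\approx6.83 .$$

Above this value, a strict local minimizer can be computed in polynomial time by convex optimization. Below it, computing a stationary point to an accuracy given in binary is CLS-complete. Hence, unless CLS is solvable in polynomial time, the convergence theorem of [13] cannot be upgraded to a polynomial running time in this range, for any choice of penalty, initialization or algorithm. For $\lambda<4\gamma$, the hardness holds even when all stationary points have residuals at most $(1+\eta)\gamma$, for any fixed $\eta>0$. To our knowledge, no such threshold was known for this model.

The paper is organized as follows. Section 2 collects estimates for the data-fitting term. Section 3 defines the computational problem and treats the tractable cases. Section 4 proves the hardness result, and Sect. 5 concludes.

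## 2 Properties of the Cauchy Data-Fitting Term

After dividing $u$, $f$ and the objective by $\gamma$ and dropping a constant, (1) becomes

$$E(u)=\mathrm{TV}(u)+\sum_e\Psi(u_e-f_e),\qquad\Psi(r)=a\log(1+r^2),\qquad a=\frac{\lambda}{2\gamma}.$$

All proofs use this normalization, in which the threshold is $a=2+\sqrt2$. We write $\|\cdot\|$ for the maximum norm and $x^+=\max(x,0)$. Let

$$\psi(r)=\Psi'(r)=\frac{2ar}{1+r^2},\qquad\psi'(r)=\frac{2a(1-r^2)}{(1+r^2)^2}.$$

Then $|\psi|\le a=\psi(1)$, $-a/4\le\psi'\le2a$, and $\psi''$ is bounded. Moreover,

$$\psi(r)-\psi(r')=\frac{2a(r-r')(1-rr')}{(1+r^2)(1+r'^2)}.\tag{2}$$

**Proposition 2.1**

1. *For $r,r'\in[-1,1]$, we have $\Psi(r')-\Psi(r)-\psi(r)(r'-r)\ge\frac a{16}|r'-r|^3$.*
2. *For $M>0$, there is $c_0=c_0(a,M)>0$ such that $(\psi(v-r)+\psi(r))v\ge c_0v^2$ whenever $|v|\le M$ and $|r|(|r|+M)\le0.95$.*

*Proof* On $[-1,1]$ we have $\psi'(x)\ge\frac a2(1-|x|)$. With $d=|r'-r|$, the left side in part 1 is therefore at least $\frac a2\int_0^d(d-x)\min(x,d-x)\,dx=ad^3/16$. Part 2 follows from (2) with $r'=r-v$. $\square$

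The Cauchy likelihood of the two observations $\pm r$ becomes bimodal when $r$ exceeds $1$; see [4] for the modality of this likelihood. The next estimate controls such a pair just beyond the transition.

**Proposition 2.2** *Let $1\le r\le1+\eta\le2$. For all $x,x'\in\mathbb R$,*

$$x'\psi(r+x')-x\psi(r-x)\ge-a(x-x')^+-12a\eta\max(x^2,x'^2).$$

*Proof* If $x\le0\le x'$, the left side is nonnegative. If $x'\le0\le x$, use $|\psi|\le a$. The inequality is invariant under $(x,x')\mapsto(-x',-x)$, so it remains to treat $x,x'\ge0$.

The function $F(x)=x\psi(r+x)$ satisfies

$$F'(x)=\frac{2a\,\big(2x+r+r(x+r)^2\big)}{(1+(x+r)^2)^2}\ge0,\qquad F'(x)=\psi(r+x)+x\psi'(r+x)\le a.$$

Thus $F(x')-F(x)\ge-a(x-x')^+$. By (2), $\psi(r-x)-\psi(r+x)\le4a(r^2-1)x\le12a\eta x$. The two bounds give the claim. $\square$

## 3 Nonconvex Variational Model

### 3.1 The Stationary Point Problem

The subdifferential of $E$ is $\partial E(u)=\partial\mathrm{TV}(u)+\psi(u-f)$, where $\psi$ acts pixelwise. A point $u$ is *stationary* if $0\in\partial E(u)$.

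Every stationary point satisfies $\min f\le u\le\max f$. Indeed, write $\nabla^\top q+\psi(u-f)=0$, where $q_e=(\nabla u)_e/|(\nabla u)_e|$ whenever $(\nabla u)_e\ne0$, and test with $v=(u-\max f)^+$. Each component of $\nabla v$ vanishes or has the sign of the corresponding component of $\nabla u$. Hence $\langle q,\nabla v\rangle\ge0$, which forces $v=0$. The lower bound is symmetric.

For fixed rational $\lambda,\gamma>0$, we study the following problem.

> **STAT.** Given a rational image $f$ and a rational $\epsilon>0$ in binary, find a rational image $\hat u$ for which there exist $u$ and $\zeta\in\partial E(u)$ with
> $$\|\hat u-u\|\le\epsilon,\qquad\|\zeta\|\le\epsilon,\qquad\min f\le u\le\max f.$$

Any image within $\epsilon$ of a stationary point is a solution, so a lower bound for STAT applies to every method that approximates a stationary point. The range condition excludes huge constant images, at which $\psi(u-f)$ is trivially small. We call STAT *CLS-complete* if it is equivalent to a CLS-complete problem under polynomial-time reductions.

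### 3.2 Existence and Uniqueness near the Data

We first give an algorithmic form of the convexity observation in [13, Theorem 3.2].

**Theorem 3.1** *Fix rational $\lambda,\gamma>0$, and let $U=\{u:\|u-f\|\le\gamma\}$.*

1. *The set $U$ contains at most one stationary point of (1). If it contains one, that point can be computed to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*
2. *If $\lambda>(4+2\sqrt2)\gamma$, then for every $f$ the interior of $U$ contains a strict local minimizer of (1). In particular, STAT is solvable in polynomial time.*

*Proof* The function $E$ is convex on $U$. By Proposition 2.1, its minimizer $u^*$ on $U$ satisfies

$$E(u)-E(u^*)\ge\frac a{16}\|u-u^*\|^3\qquad(u\in U).$$

So $u^*$ is unique, and any stationary point in $U$ equals $u^*$. The function $E$ is Lipschitz and can be evaluated to any number of bits in polynomial time. The ellipsoid method [9] therefore minimizes it on $U$ to within $a\epsilon^3/16$ in polynomial time. This proves part 1.

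Let $\delta_e$ be the unit image at pixel $e$. Changing $u_e$ changes TV at a rate of at most $\mathrm{TV}(\delta_e)\le2+\sqrt2$. If $a>2+\sqrt2$ and $|u^*_e-f_e|=1$, moving $u^*_e$ toward $f_e$ would decrease $E$. Hence $u^*$ is interior to $U$, which proves part 2. $\square$

*Remark 1* For an invertible rational blur $K$, the same proof in the variable $Ku$ applies whenever $\lambda/(2\gamma)>\max_e\mathrm{TV}(K^{-1}\delta_e)$.

## 4 Hardness below the Threshold

### 4.1 KKT Points of Quadratic Programs

We use the following result, stated after an affine change of the box.

**Theorem 4.1** ([8]) *The following problem is CLS-complete. Given a symmetric rational $m\times m$ matrix $A$, a rational vector $b$ and a rational $\delta>0$ in binary, find $y\in[-1,1]^m$ such that, for every $i$,*

$$y_i>-1\ \Rightarrow\ (Ay+b)_i\le\delta,\qquad y_i<1\ \Rightarrow\ (Ay+b)_i\ge-\delta.$$

### 4.2 The Main Result

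**Theorem 4.2** *Fix rational $\lambda,\gamma$ with $0<\lambda<(4+2\sqrt2)\gamma$. Then STAT is CLS-complete, and it is CLS-hard on data with $\|f\|\le5\gamma$.*

*If $\lambda<4\gamma$, then for every fixed $\eta>0$ it is CLS-hard on data for which $\|f\|\le(1+\eta)\gamma$ and every stationary point satisfies $\|u-f\|\le(1+\eta)\gamma$.*

The proof constructs data for which the zero image is a highly degenerate stationary point. A small perturbation of the data then produces a quadratic program on the cone of degenerate directions. We first show that this cone can carry arbitrary linear equations, and then place the required curvature on it. Finally, we exclude stationary points far from zero. The threshold enters in this last step.

A *dual field* assigns to each pixel a vector $p_e=(p^1_e,p^2_e)$ with $|p_e|\le1$, where $p^1=0$ in the last column and $p^2=0$ in the last row. Its *force* is $g=\nabla^\top p$, that is,

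$$g_{i,j}=p^1_{i-1,j}-p^1_{i,j}+p^2_{i,j-1}-p^2_{i,j},$$

with $p=0$ outside the grid. Define

$$D_e(u)=|(\nabla u)_e|-p_e\cdot(\nabla u)_e\ge0,\qquad D(u)=\sum_eD_e(u)=\mathrm{TV}(u)-\langle g,u\rangle .$$

We call $e$ *locked* if $|p_e|<1$. The cone $\mathcal C=\{w:D(w)=0\}$ is polyhedral and is described by

$$(\nabla w)_e=0\ \text{ if $e$ is locked},\qquad(\nabla w)_e\in\mathbb R_+\,p_e\ \text{ otherwise}.\tag{3}$$

Given an image $f^0$ with $\psi(f^0)=g$, put $h_e(v)=\psi(v-f^0_e)+g_e$. Then $h_e(0)=0$ and $h_e'(0)=\psi'(f^0_e)$. For any data $f$,

$$\partial E(u)=\partial D(u)+h(u-f+f^0).\tag{4}$$

### 4.3 Imposing Linear Equations

We start from the background field

$$p_{i,j}=(\pi_i,0),\qquad\pi_i=\min\{1,\ i/k,\ (n-i)/k\},$$

where $k$ is a large integer. The first and last $k$ columns are the *margins*. By (3), each $w\in\mathcal C$ is constant on each margin, with values $z_-$ and $z_+$. We put $G=z_+-z_-$. The force is $-1/k$ on the left margin, $1/k$ on the right margin, and zero elsewhere.

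Column $k+1$ is the *accumulator*, and the next $N$ columns form the *register*. We view the row index as time and modify the background by two kinds of instructions. Fix a small rational $t>0$.

- A *tilt by $\theta$* at $(i,j)$ sets $p_{i,j}=(1,\theta)/\sqrt{1+\theta^2}$. It imposes
$$w_{i,j}\le w_{i+1,j},\qquad w_{i,j+1}=(1-\theta)w_{i,j}+\theta w_{i+1,j}.$$
The background value $(1,0)$ is the case $\theta=0$.
- A *lock* at $(i,j)$ sets $p_{i,j}=(1-t,0)$. It imposes $w_{i,j}=w_{i+1,j}=w_{i,j+1}$.

Each instruction occupies its own row and is followed by a row without instructions. Thus a sequence of instructions computes each row from the preceding one. It *accepts* its initial row if all rows are nondecreasing and all locks hold.

Let $z_1,\dots,z_N$ be the initial contents of the register. Put $z_0=z_-$, and suppose that the column after the register holds $z_{N+1}=z_+$. Write $z=(z_0,\dots,z_{N+1})$ and $d_i=z_{i+1}-z_i$.

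**Lemma 4.1** *Let $V\subset\mathbb R^{N+2}$ be a rational subspace containing the constants, and let $\sigma\in(0,1]$ and $t\in(0,1/4]$ be rational. One can compute in polynomial time a sequence of $O(N^3)$ locks and rational tilts, with $|\theta|\le2t$, such that:*

1. *an initial row is accepted only if the accumulator equals $z_0$ and $z$ is a nondecreasing element of $V$;*
2. *every such row with $d_0\ge\sigma G$ is accepted;*
3. *for any $z\in V$, if the accumulator starts at $z_0$, all computed entries stay within $3t\|z\|$ of their initial values.*

*Proof* Begin with a lock in column $k$, which forces the accumulator to equal $z_0$.

For $1\le l\le N+1$, tilting register columns $l-1,l-2,\dots,1$ by $t$, in this order, changes the first register entry to $z_0+\ell_l$, where

$$\ell_l=d_0+td_1+\dots+t^{l-1}d_{l-1}.$$

Tilting columns $1,\dots,l-1$ by $-t/(1-t)$ retraces the same states and restores the register. If $z$ is nondecreasing, so are these states. In that case no entry falls below its initial value, and $0\le\ell_l\le G$.

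The functionals $\ell_1,\dots,\ell_{N+1}$ form a basis for the functionals that vanish on constants. Hence $V$ is defined by at most $N+1$ equations of the form $\sum_\nu c_\nu\ell_{l(\nu)}=0$. Scale each equation so that $\sum_\nu|c_\nu|=\sigma t/2$, and list its positive coefficients first.

For each $\nu$ in turn, bring $z_0+\ell_{l(\nu)}$ to the first register column, tilt the accumulator by

$$\theta_\nu=\frac{c_\nu}{1-\sum_{\nu'>\nu}c_{\nu'}},$$

and restore the register. By induction, the accumulator then equals $z_0+X_\nu$, where

$$X_\nu=\frac{\sum_{\nu'\le\nu}c_{\nu'}\ell_{l(\nu')}}{1-\sum_{\nu'>\nu}c_{\nu'}}.$$

After the last term, place a lock in column $k$. This lock holds exactly when the equation is satisfied. Repeating the procedure for each equation proves part 1.

Under the assumptions of part 2, the numerators of $X_\nu$ first increase and then decrease to zero. Therefore $0\le X_\nu\le\sigma tG\le d_0$, and all rows are nondecreasing. Part 3 follows from the displayed formulas, using $|d_i|\le2\|z\|$ and $|\ell_l|\le3\|z\|$. $\square$

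### 4.4 Embedding a Quadratic Form

From now on, $0<a<2+\sqrt2$ and $\eta\in(0,1]$ are fixed. The notation $O(\cdot)$ hides factors polynomial in $m$, which may depend on $a$ and $\eta$. Put

$$M=\begin{cases}2,&a<2,\\ \sqrt2\,a,&a\ge2,\end{cases}\qquad\qquad Y=\{\xi=(z_-,z_+,y)\in\mathbb R^{m+2}:\|y\|\le G\}.$$

**Lemma 4.2** *Let $A$ be a symmetric rational $m\times m$ matrix with entries in $[-1,1]$. Let $\mu>0$ be rational and smaller than a suitable inverse polynomial in $m$. There are $n$, polynomial in $m$, a dual field $p$, an image $f^0$ with $\psi(f^0)=g$, and an injective linear map $T:\mathbb R^{m+2}\to\mathbb R^{n\times n}$ such that:*

1. *$\mathcal C=T(Y)$;*
2. *the bilinear form $Q(\xi,\xi')=\sum_e\psi'(f^0_e)(T\xi)_e(T\xi')_e$ has the matrix*
$$\begin{pmatrix}S&B\\B^\top&\mu A+B'\end{pmatrix},\qquad S\in\mathbb R^{2\times2},\quad S\succeq I,\quad B=O(\mu),\quad B'=O(\mu^2);$$
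3. *$\|f^0\|\le M-1/5$, and $\|f^0\|\le1+\eta/2$ if $a<2$.*

*The map $T$ and the linear system (3) are rational and computable in polynomial time. Every locked pixel has $1-|p_e|\ge\mu^2$, and $f^0$ can be computed to any number of bits in polynomial time.*

*Proof* Put $t=\mu^2$. We designate some pixels as *special* and prescribe their data. At all other pixels, called *regular*, $f^0_e$ is the root of $\psi(r)=g_e$ in $(-1,1)$. We will check that

$$|f^0_e|\,(|f^0_e|+M)\le0.95\qquad\text{at regular pixels}.\tag{5}$$

In both cases below, $n$ is a sufficiently large polynomial in $m$, independent of $\mu$. The margins fill all columns not otherwise used, so $k$ is as large as needed.

**Case 1: $a<2$.** Let $\varphi_1(y),\dots,\varphi_J(y)$ be the list

$$y_1,-y_1,y_1,\ \dots,\ y_m,-y_m,y_m,$$

followed by all $(y_i+y_{i'})/2$ with $i<i'$. Take $N=2J$ and $n=2k+N+1$. Let $V$ consist of the vectors with

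$$z_{2i-1}=z_{2i}=z_-+\frac{2iG+\varphi_i(y)}{2J+2},\qquad i=1,\dots,J.\tag{6}$$

With $\varphi_0=\varphi_{J+1}=0$, the gaps between successive levels are $(2G+\varphi_{i+1}-\varphi_i)/(2J+2)$. Hence $z$ is nondecreasing if and only if $\xi\in Y$. In that case $d_0\ge\sigma G$ with $\sigma=1/(2J+2)$.

The squares $\varphi_i^2$ span all quadratic forms in $y$. Choose coefficients $\nu_i=O(1)$ with

$$\sum_i\nu_i\varphi_i(y)^2=(2J+2)^2\,y^\top Ay.$$

Put

$$\omega_0=\min(1,2-a),\qquad\eta'=\min\Big(\frac\eta2,\frac{\omega_0}{48aJ}\Big),\qquad r_0=1+\frac{\eta'}2,\qquad H=\Big\lfloor\frac{2an}{2a-\psi'(r_0)}\Big\rfloor.$$

Then $H\ge n/2$ and $0\le H\psi'(r_0)+2a(n-H)<3a$. On $[1,3/2]$, $\psi''$ is negative and bounded away from zero. Thus, for large $n$ and $|\mu\nu_i|\le1$, there are $r_i\in[1,1+\eta']$ with

$$2H\psi'(r_i)+4a(n-H)=\mu\nu_i.\tag{7}$$

In each of the first $H$ rows, set $p=(1-\psi(r_i),0)$ in register column $2i-1$, for $i=1,\dots,J$. These pixels are locked because $0<\psi(r_i)\le a<2$. The forces in register columns $2i-1$ and $2i$ are $\psi(r_i)$ and $-\psi(r_i)$. We make these two pixels special, with data $r_i$ and $-r_i$.

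Place the instructions of Lemma 4.1 in the remaining rows. They fit for large $n$, since $n-H\ge n|\psi'(r_0)|/(3a)$ and $|\psi'(r_0)|$ is at least an inverse polynomial in $m$.

Let $T\xi$ be the image computed from the initial row (6), with accumulator $z_-$. Lemma 4.1 gives part 1. For large $k$ and small $t$, all regular pixels have $|g_e|\le a/4$. Hence $|f^0_e|\le1/4$, which gives (5) and part 3.

Deleting the instructions changes each $\psi'(f_e^0)$ by $O(t)$ and each $(T\xi)_e$ by $O(t)\|\xi\|$. Since $\psi'(0)=2a$, (7) yields

$$Q(\xi,\xi)=S_-z_-^2+S_+z_+^2+\mu\sum_i\nu_iz_{2i}^2+O(\mu^2)\|\xi\|^2,$$

where the margins ensure $S_\pm\ge2$. Substituting (6) proves part 2.

**Case 2: $2\le a<2+\sqrt2$.** Take $N=4m$ and $n=2k+N+2$. There is now one column, $i_*=n-k$, between the register and the right margin. Set $p=0$ in this column, which ties it to $z_+$.

We insert *notches* in column $i_*$, at least 25 rows apart and at least 12 rows from the boundary. For a notch in row $j$, set

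$$p_{i_*,j}=\frac{(1,1)}{\sqrt2},\qquad p_{i_*,j+l}=\Big(0,\frac{10-l}{10\sqrt2}\Big),\qquad p_{i_*,j-l}=\Big(0,-\frac{11-l}{10}\Big)\qquad(l=1,\dots,10).$$

Also tilt the last register column by $t$ in row $j$, and place no other instruction in that row.

By (3), column $i_*$ still equals $z_+$ except at the notch. The value $x=w_{i_*,j}$ is a new variable, subject only to

$$w_{i_*-1,j}\le x\le z_+.$$

The last register entry is updated to $(1-t)w_{i_*-1,j}+tx$.

The force at the notch is $-g_*$, where

$$g_*=\sqrt2+1-(1+t^2)^{-1/2}\in[\sqrt2,\,3/2].$$

Let $R>1$ solve $\psi(R)=g_*$. Then $R+1/R=2a/g_*\in[8/3,M]$, so $2<R\le M-1/5$. The notches are the special pixels. A *concave* notch has datum $-R$, and a *convex* notch has datum $-1/R$. Their curvatures are

$$\kappa_-=\psi'(R)<0,\qquad\kappa_+=\psi'(1/R)=-R^2\kappa_-.$$

We load the register as follows. First, lock the accumulator and all register columns to $z_-$. Then, for $l=1,\dots,N$, insert a notch with value $x_l$ and afterwards tilt register columns $N-1,\dots,l$ by $1$, in this order. These tilts copy the last entry to the left. At the end, the register holds

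$$z_l=(1-t)z_{l-1}+tx_l,\qquad l=1,\dots,N.\tag{8}$$

The only constraints imposed are $z_{l-1}\le x_l\le z_+$. The map $(z_-,x,z_+)\mapsto z$ is linear and invertible.

Choose a rational matrix $W$ whose entries are within $\mu^2$ of those of $R^{-1}I+(4\mu R/\kappa_+)A$. For small $\mu$, we have $\|Wy\|\le\|y\|$ for all $y$, and

$$\kappa_-I+\kappa_+W^\top W=8\mu A+O(\mu^2).\tag{9}$$

Use $2m$ concave and $2m$ convex notches. Let $V$ be the image under (8) of the subspace on which their values are, respectively,

$$z_+-\frac{G\pm y_i}4\qquad\text{and}\qquad z_+-\frac{G\pm(Wy)_i}4,\qquad i=1,\dots,m.\tag{10}$$

Append the instructions of Lemma 4.1 with $\sigma=t/2$. Let $T\xi$ be the image computed from (10).

The constraints $x_l\le z_+$ imply $\xi\in Y$. Conversely, if $\xi\in Y$, then

$$z_{l-1}\le z_-+NtG\le z_-+G/2\le x_l\le z_+,\qquad d_0\ge tG/2.$$

Together with Lemma 4.1, this proves part 1.

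Every regular pixel has $|g_e|\le11/10$. Indeed, the forces in column $i_*$ lie in $[0,11/10]$, and those in the next column lie in $[-1,0]$. A tilt by $1$ creates the forces $1-\sqrt2$, $1/\sqrt2-1$ and $1/\sqrt2$, and all remaining contributions are small. Since $a\ge2$, we obtain first $|f^0_e|\le0.3$ and then $|f^0_e|\le0.6/a$. Now $0.09+0.6\sqrt2<0.95$ gives (5), and part 3 follows.

Every entry of $T\xi$ to the left of column $i_*$ equals $z_-+O(t)\|\xi\|$. All other regular entries equal $z_+$. Summing over the pairs in (10), we get

$$Q(\xi,\xi)=S_-z_-^2+S_+z_+^2+2m(\kappa_++\kappa_-)\Big(z_+-\frac G4\Big)^2+\frac{\kappa_-|y|^2+\kappa_+|Wy|^2}8+O(\mu^2)\|\xi\|^2,$$

again with $S_\pm\ge2$. Since $\kappa_++\kappa_->0$, part 2 follows from (9).

In both cases, each unit vector $p_e$ has a rational direction, and each locked pixel has the stated slack. The numbers $r_i$ are found by bisection, and the other data by taking square roots. This proves the computational claims. $\square$

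### 4.5 Excluding Other Stationary Points

The next lemma applies on the whole range of the data. Without it, an algorithm might avoid the embedded problem by finding a distant stationary point.

**Lemma 4.3** *If $k$ is sufficiently large and $\mu$ is sufficiently small, both in terms of $a$, the construction in Lemma 4.2 satisfies*

$$D(u)+\langle h(u),u\rangle\ge c\|u\|^2\qquad\text{for all }\|u\|\le M,$$

*where $c>0$ depends only on $a$.*

*Proof* We bound each row sum

$$\Sigma_j=\sum_i\big(D_{i,j}(u)+h_{i,j}(u_{i,j})u_{i,j}\big).$$

By (5) and Proposition 2.1, every regular pixel satisfies $h_e(u_e)u_e\ge c_0u_e^2$. This settles rows without special pixels.

Testing $(\nabla u)_e$ against the unit vector $\big(-\sqrt{1-(p_e^2)^2},\,p_e^2\big)$ gives, for $e=(i,j)$ with $i<n$,

$$D_e(u)\ge\Big(p^1_e+\sqrt{1-(p_e^2)^2}\Big)(u_{i,j}-u_{i+1,j})^+.\tag{11}$$

Since $a<2+\sqrt2$, we can fix $\alpha\in(0,1/4]$ with

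$$(1-\alpha)(2-\alpha)>a-\sqrt2.\tag{12}$$

Consider a row with special pixels. Let $e$ be one that maximizes $|u_e|$ among them, and put $\tau=|u_e|$. If $u_e>0$, take the segment of the row that runs from $e$ to the right, through the $\lfloor\alpha k\rfloor$ innermost columns of the right margin. Otherwise, take the corresponding segment to the left of $e$. Let $\Delta$ be the sum of $(u_{i,j}-u_{i+1,j})^+$ along the segment. On its margin part, the coefficient in (11) is at least $2-\alpha$.

We claim that

$$\Sigma_j\ge\omega\Delta-\min(\rho\tau,7\tau^2)+c_0\sum_{\text{regular}}u_{i,j}^2,\qquad(1-\alpha)\omega>\rho,\tag{13}$$

where $(\omega,\rho)$ is one of three pairs depending only on $a$.

*Case 1.* Let $x,x'$ be the values of $u$ at a special pair with data $r,-r$. The term $D$ at the left pixel and the two terms involving $h$ sum to at least

$$2(x-x')^++x'\psi(r+x')-x\psi(r-x).$$

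By Proposition 2.2, this is at least $(2-a)(x-x')^+-12a\eta'\tau^2$. Sum over the $J$ pairs and apply (11) elsewhere. Since $12a\eta'J\le\omega_0/4$ and $\tau\le2$, we obtain (13) with $(\omega,\rho)=(\omega_0,\omega_0/2)$.

*Case 2, $u_e\le0$.* Here $h_e(v)=\psi(v+R')-g_*$ with $R'\in\{R,1/R\}$. Hence $h_e(u_e)\le a-\sqrt2$. Also, $|h_e(v)|\le2a|v|\le7|v|$. For small $t$, all coefficients in (11) along the segment are at least $2-\alpha$. By (12), we obtain (13) with $(\omega,\rho)=(2-\alpha,\ a-\sqrt2)$.

*Case 2, $u_e>0$.* The argument $u_e+R'$ lies in $[1/R,2M]$, where $\psi\ge\psi(2M)>1/2$. Thus $h_e(u_e)\ge-1$. At the notch, the coefficient in (11) is $\sqrt2$. We obtain (13) with $(\omega,\rho)=(\sqrt2,1)$.

This proves the claim. If $\Delta\ge(1-\alpha)\tau$, the first two terms in (13) sum to at least $((1-\alpha)\omega-\rho)\tau^2/M$.

If $\Delta<(1-\alpha)\tau$, every pixel on the segment has absolute value at least $\alpha\tau$. Half of the contribution of its margin pixels is then at least

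$$\tfrac12c_0\lfloor\alpha k\rfloor\alpha^2\tau^2\ge8\tau^2$$

for large $k$. In either case, $\Sigma_j\ge c\max_iu_{i,j}^2$. Summing over the rows completes the proof. $\square$

We also need an upper bound, which uses the standard proximal gradient map.

**Lemma 4.4** *For all fixed rational $\lambda,\gamma>0$, STAT reduces in polynomial time to a problem in CLS.*

*Proof* Define

$$\Pi(u)=\operatorname{prox}_{\mathrm{TV}/(2a)}\Big(u-\frac{\psi(u-f)}{2a}\Big).$$

The argument of the proximal map lies pixelwise between $u$ and $f$, and truncation does not increase TV. Hence $\Pi$ maps the box $[\min f,\max f]^{n\times n}$ into itself. It is Lipschitz and can be evaluated to any number of bits in polynomial time [9].

For $v=\Pi(u)$, the optimality condition and $|\psi'|\le2a$ give

$$\min_{\zeta\in\partial E(v)}\|\zeta\|\le4a\|v-u\|,\qquad E(v)\le E(u)-a|v-u|^2.$$

So an approximate fixed point of $\Pi$ solves STAT.

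Round $\Pi$ and $E$ on a sufficiently fine grid, whose points have polynomially many bits. The descent inequality makes the search for an approximate fixed point a PLS problem. Interpolating the rounded values of $\Pi$ piecewise linearly reduces the same search to approximating a fixed point of a polynomially computable Lipschitz map, which is in PPAD [6]. Finally, $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ [7]. $\square$

We can now prove the main theorem.

*Proof of Theorem 4.2* By Lemma 4.4, it remains to reduce the problem in Theorem 4.1 to STAT.

**Step 1: the instance.** After scaling, assume that the entries of $A$ lie in $[-1/2,1/2]$ and that $\delta\le1/2$. Among $m+1$ distinct multiples of $I$ of size at most $\delta/2$, at least one makes $A$ invertible when added to it. Add it and halve $\delta$. Put

$$y^*=-A^{-1}b,\qquad\Gamma=1+\|y^*\|,\qquad\xi^*=(0,1,y^*),\qquad\delta'=\frac\delta{m+1}.$$

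It suffices to find $\hat y\in[-1,1]^m$ with

$$(A\hat y+b)\cdot(y'-\hat y)\ge-\delta'^2\qquad\text{for all }y'\in[-1,1]^m.\tag{14}$$

Indeed, (14) gives $(A\hat y+b)_i\le\delta'$ whenever $\hat y_i>-1+\delta'$, and the symmetric bound near $1$. Rounding each coordinate within $\delta'$ of an endpoint to that endpoint changes $A\hat y+b$ by at most $m\delta'$. The rounded point therefore solves the given instance.

Apply Lemmas 4.2 and 4.3 with a small $\mu$, specified in Step 3. For a still smaller rational $s>0$, choose a rational image $f$ with

$$\|f-f^0-sT\xi^*\|\le s^2,$$

and set $\epsilon=s^2$.

Below, $C$ denotes constants independent of $s$. Each is at most $2^{P(L)}$, where $L$ is the bit length of $(A,b,\delta,\mu)$ and $P$ is a fixed polynomial. Thus every smallness requirement on $s$ can be met with polynomially many bits. In particular, we may assume $\|f\|\le M<5$.

**Step 2: passage to the cone.** Let $\hat u$ solve STAT, with witnesses $u$ and $\zeta$. Then $\|u\|\le M$. By (4),

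$$\zeta=\zeta_D+h(u-f+f^0),\qquad\zeta_D\in\partial D(u).\tag{15}$$

Since $D$ is positively homogeneous, $\langle\zeta_D,u\rangle=D(u)$. Taking the inner product of (15) with $u$ and using Lemma 4.3, we get

$$c\|u\|^2\le D(u)+\langle h(u),u\rangle\le n^2\|u\|\big(\epsilon+2a\|f-f^0\|\big).$$

Consequently,

$$\|u\|\le Cs,\qquad D(u)\le Cs^2.\tag{16}$$

So $w=u/s$ satisfies $\|w\|\le C$ and $D(w)\le Cs$.

At a locked pixel, $|(\nabla w)_e|\le D(w)/\mu^2$. At any other pixel,

$$p_e\cdot(\nabla w)_e\ge-D(w),\qquad\big(p_e^\perp\cdot(\nabla w)_e\big)^2\le2|(\nabla w)_e|\,D(w).$$

Thus $w$ violates each condition of the rational linear system (3) by at most $C\sqrt s$. By Hoffman's error bound [10], its distance to $\mathcal C$ is at most this violation times a constant. For a rational system, that constant is at most exponential in a polynomial of the bit length [15, Theorem 10.5]. Hence there is $\xi=(z_-,z_+,y)\in Y$ with

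$$\|w-T\xi\|\le C\sqrt s,\qquad\|\xi\|\le C.\tag{17}$$

Let $\xi'\in Y$ with $\|\xi'\|\le2$. Since $D(sT\xi')=0\le D(u)$, convexity gives $\langle\zeta_D,T\xi'-w\rangle\le0$. By Taylor's formula,

$$\big|h_e(u_e-f_e+f^0_e)-s\,\psi'(f^0_e)(w-T\xi^*)_e\big|\le Cs^2.$$

Take the inner product of (15) with $T\xi'-w$, divide by $s$, and use (17). For small $s$, we obtain

$$Q(\xi-\xi^*,\xi'-\xi)\ge-C\sqrt s\ge-\mu^2.\tag{18}$$

**Step 3: decoding.** Put $\bar z=(z_-,z_+-1)$. Since $\xi\in Y$, we have $\|y\|\le1+2\|\bar z\|$. Taking $\xi'=(0,1,0)$ in (18) and using part 2 of Lemma 4.2 gives

$$|\bar z|^2\le O(\mu\Gamma)(1+\|\bar z\|)^2.$$

For small $\mu$, it follows that $\|\bar z\|=O(\sqrt{\mu\Gamma})$. Hence $G=1+O(\sqrt{\mu\Gamma})$.

For $y'\in[-1,1]^m$, we may now take $\xi'=(z_-,z_+,Gy')$ in (18). This gives

$$\big(B^\top\bar z+(\mu A+B')(y-y^*)\big)\cdot(Gy'-y)\ge-\mu^2.$$

Dividing by $\mu$ and using $A(y-y^*)=Ay+b$, we find

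$$(Ay+b)\cdot(Gy'-y)\ge-O(\sqrt{\mu\Gamma}).$$

Apply a rational left inverse of $T$ to $\hat u/s$, keep the last $m$ coordinates, and clip them to $[-1,1]$. Call the result $\hat y$. By (17), for small $s$ we have $\|\hat y-y\|=O(\sqrt{\mu\Gamma})$. Therefore

$$(A\hat y+b)\cdot(y'-\hat y)\ge-O\big(\Gamma\sqrt{\mu\Gamma}\big).$$

The hidden factor is polynomial in $m$ and independent of $\mu$ and $s$. So a value of $\mu$ with polynomially many bits gives (14). We choose $\mu$ first and $s$ afterwards, which completes the reduction.

Finally, suppose $a<2$. Then $\|f^0\|\le1+\eta/2$, and (16) applies to every stationary point. For small $s$, both $\|f\|$ and $\|u-f\|$ are at most $1+\eta$. Rescaling by $\gamma$ proves the last assertion. $\square$

*Remark 2* The lower bound concerns the dependence on $\log(1/\epsilon)$. By the descent inequality in Lemma 4.4, iterating $\Pi$ from $f$ solves STAT in a number of steps polynomial in $n$, $\|f\|$ and $1/\epsilon$. Below the threshold, $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless CLS is solvable in polynomial time.

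## 5 Conclusion

For the Cauchy denoising model with isotropic forward differences and Neumann boundary conditions, we have determined the complexity of computing a stationary point for all fixed rational $\lambda$ and $\gamma$. The problem is solvable in polynomial time when $\lambda/\gamma>4+2\sqrt2$ and is CLS-complete when $\lambda/\gamma<4+2\sqrt2$. The threshold is the value at which the largest force of the data term equals the total variation of a single interior pixel. For $\lambda<4\gamma$, the residual bound $\gamma$ of the convexity region in [13] is also sharp in this computational sense. These are worst-case results at high accuracy. We have not addressed random data or the exact threshold for a given nontrivial blur.

## References

1. Ahmadi, A.A., Hall, G.: On approximate computation of critical points. arXiv:2601.21917 (2026)
2. Alexeev, B., Ward, R.: On the complexity of Mumford–Shah type regularization, viewed as a relaxed sparsity constraint. arXiv:1001.2952 (2010)
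3. Chambolle, A.: An algorithm for total variation minimization and applications. J. Math. Imaging Vis. **20**, 89–97 (2004)
4. Copas, J.B.: On the unimodality of the likelihood for the Cauchy distribution. Biometrika **62**, 701–704 (1975)
5. Daskalakis, C., Papadimitriou, C.: Continuous local search. In: Proceedings of SODA, pp. 790–804 (2011)
6. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. **39**, 2531–2597 (2010)
7. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM **70**, Article 7 (2023)
8. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: Proceedings of STOC (2024). arXiv:2311.13738
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
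10. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Stand. **49**, 263–265 (1952)
11. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. **25**, 1333–1336 (2003)
12. Kirisits, C., Scherzer, O., Setterqvist, E.: Invariant φ-minimal sets and total variation denoising on graphs. arXiv:1807.10514 (2018)
13. Mei, J.-J., Dong, Y., Huang, T.-Z., Yin, W.: Cauchy noise removal by nonconvex ADMM with convergence guarantees. J. Sci. Comput. **74**, 743–766 (2018)
14. Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. **3**, 1122–1145 (2010)
15. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
16. Sciacchitano, F., Dong, Y., Zeng, T.: Variational approach for restoring blurred images with Cauchy noise. SIAM J. Imaging Sci. **8**, 1894–1922 (2015)
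17. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. **30**, 149–181 (2020)
18. Wang, Y., Yin, W., Zeng, J.: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. **78**, 29–63 (2019)
19. The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880 (2026)
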